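# A Short Stability Proof for Gradient-Based Stochastic Extremum Seeking with Distinct Input Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the stability theorem of Silva, Pellanda, and Oliveira for stochastic extremum seeking with distinct input delays. We show that its estimates are false on the infinite time horizon for which they are stated. We prove them, with the same orders of accuracy, on a horizon that is exponentially long in the dither frequency and outside an event of exponentially small probability. The mean-square order uses the zero-mean assumption on the dither. The proof treats the closed loop as a damped oscillator with a rapidly varying perturbation, and rests on integration by parts and Itô's formula. It needs no transport equation, Lyapunov functional, or averaging theorem. It also covers every positive filter gain and every bounded set of initial states, with a decay rate that does not depend on the delays.**

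***Index Terms*—extremum seeking; input delays; predictor feedback; stochastic perturbations.**

## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its input and correlating the perturbation with the measured output. Its stability was established for periodic perturbations in [8] and for stochastic ones in [9]. The same signals can be used to estimate the Hessian of a multivariable map [5].

Input delays can destabilize this loop. In [11], they are compensated by a predictor built from the Hessian estimate, and the analysis uses backstepping. In [12], the design for distinct delays is simplified by means of Artstein's reduction [1]. A sequential predictor without distributed terms is given in [10].

In [15], Silva, Pellanda, and Oliveira carry the design of [12] over to stochastic perturbations. Their argument, the only one we know for their theorem, represents the delays by transport equations and constructs a Lyapunov functional for the averaged system, under a lower bound on the filter gain. It then appeals to the averaging theories of [7] and [9]. Two steps in this last part are not valid. The theorem of [7] is invoked for a perturbation that vanishes at the origin, whereas the dither keeps forcing the loop there. In addition, an estimate on a long finite interval [15, (47)] is used to bound a limit as $t\to\infty$.

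In this paper, we show that these steps cannot be repaired: **Theorem 1 of [15] is false as printed**. We give a short, self-contained proof of its conclusions on an exponentially long interval, and we show by counterexamples that each qualification we add is necessary. The simplification comes from the fact that the predicted state is just the current estimation error, so the mean dynamics contain no delay.

The ingredients have precedents. Writing the predictor integral as a difference of two estimates appears, for a scalar deterministic Newton scheme, in [3, Sec. II-B]. Variation of constants replaces Lyapunov functionals for deterministic ESC in [16]. Iterating an estimate over intervals of fixed length is classical in averaging [14], as is the martingale decomposition through a Poisson equation [2]. Long residence followed by escape is the usual behavior under small noise [4], and bounds of this form are obtained in [6] for ESC with periodic dither and plant noise.

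## II. Preliminaries

Single bars denote Euclidean and induced norms. For delays $0\le D_1\le\dots\le D_n$, the signal $f^D$ has components $f_i(t-D_i)$. The mean of a function on the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ is $\langle f\rangle$. We take $\omega\ge1$ throughout. The letter $C$ denotes positive constants that may depend on the fixed parameters of the problem, but never on $\omega$ or on time.

We use three standard facts. First, for every integer $k\neq0$ and every $v\in[0,2\pi]$, van der Corput's estimate gives

$$
\Big|\int_0^v e^{\mathrm i k\omega\pi\sin w}\,dw\Big|\le C\omega^{-1/2}. \tag{1}
$$

To see this, discard the set where $|\cos w|\le\omega^{-1/2}$ and integrate by parts on the rest.

Second, for smooth $f$ on $\mathbb T^n$, the Poisson equation $\frac12\Delta u=\langle f\rangle-f$ has a smooth solution with $\langle u\rangle=0$. It satisfies $|u|+|\nabla u|\le C\max|f|$, because the Green function and its gradient are integrable.

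Third, let $Y$ be a continuous martingale on a compact interval, starting at zero, whose total quadratic variation $V$ is bounded by a constant $\bar V$. Doob's inequality and the exponential martingale inequality [13, Chs. II and IV] give

$$
\mathbb E\{\max Y^2\}\le4\,\mathbb E\{V\},\qquad
\mathbb P\{\max|Y|\ge\delta\}\le2e^{-\delta^2/(2\bar V)}. \tag{2}
$$

## III. Gradient-Based Stochastic ESC with Predictor Feedback for Distinct Input Delays

We recall the scheme of [15]. The measured output is

$$
y(t)=Q(\theta^D(t)),\qquad Q(\theta)=y^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*), \tag{3}
$$

where $H=H^\top<0$. The input is $\theta=\hat\theta+S(\eta)$. For nonzero amplitudes $a=(a_1,\dots,a_n)$ and $\phi\in\mathbb T^n$, set

$$
\begin{aligned}
S_i(\phi)&=a_i\sin\phi_i, & M_i(\phi)&=\frac2{a_i}\sin\phi_i,\\
N_{ii}(\phi)&=\frac{16}{a_i^2}\Big(\sin^2\phi_i-\frac12\Big),\qquad & N_{ij}(\phi)&=M_i(\phi)M_j(\phi)\quad(i\ne j).
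\end{aligned} \tag{4}
$$

With $c>0$ and a diagonal matrix $K>0$, the feedback law is

$$
\dot{\hat\theta}=U,\qquad
\dot U=-cU+cK\big[M(\eta^D)+N(\eta^D)p\big]y,\qquad
p_i(t)=\int_{t-D_i}^tU_i(s)\,ds. \tag{5}
$$

The phases are

$$
\eta_i(t)=\beta+\omega\pi\sin W^i_{\omega t}, \tag{6}
$$

where the $W^i$ are independent Wiener processes, started early enough for $\eta^D(0)$ to be defined. Thus $B^i_\tau:=W^i_{\tau-\omega D_i}$, $\tau\ge0$, defines an $n$-dimensional Brownian motion, which we view on $\mathbb T^n$.

The defining formula [15, (11)] has $\beta=\omega\pi$, while the standing assumption of zero mean in [15] corresponds to $\beta=0$. We allow any $\beta$, and our constants do not depend on it. The dither is called *centered* if $\beta\in\pi\mathbb Z$. This includes $\beta=0$, and also $\beta=\omega\pi$ for integer $\omega$, as in the simulations of [15]. (The differential [15, (12)] omits the amplitude factor $\omega$. We follow the defining formula.)

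Let $x=\hat\theta-\theta^*$, $\tilde\theta=x^D$, and $z=(x,U)$. As in [15], the state $z_t$ consists of $\tilde\theta(t)$, $U(t)$, and the recent history of $U$, with norm

$$
\|z_t\|^2=\sum_{i=1}^n\Big(\tilde\theta_i(t)^2+U_i(t)^2+\int_{t-D_i}^tU_i(s)^2\,ds\Big). \tag{7}
$$

Theorem 1 of [15] asserts that, for large $c$ and $\omega$, there is a unique, locally exponentially stable solution such that

$$
\limsup_{t\to\infty}\mathbb E\{\|z_t\|^2\}^{1/2}=O(1/\omega) \tag{8}
$$

and, with probability tending to one as $\omega\to\infty$,

$$
\limsup_{t\to\infty}|\theta-\theta^*|=O(|a|+1/\omega),\qquad
\limsup_{t\to\infty}|y-y^*|=O(|a|^2+1/\omega^2). \tag{9}
$$

## IV. Stability Analysis

The next theorem is the corrected form of this assertion.

**Theorem 1.** *Consider the system (3)–(6), and fix any $c>0$ and $r>0$. There exist $\lambda>0$, depending only on $c,K,H$, and constants $C,\gamma,\omega^*>0$ with the following property. For every $\omega\ge\omega^*$, set $T=e^{\gamma\omega}$. There is an event $\Omega$ with $\mathbb P\{\Omega\}\ge1-e^{-\gamma\omega}$ on which every initial state with $\|z_0\|\le r$ generates a unique solution on $[0,T]$, and any two such solutions satisfy*

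$$
\|z_t-z'_t\|\le Ce^{-\lambda t}\|z_0-z'_0\|,\qquad 0\le t\le T. \tag{10}
$$

*On $\Omega$, for all $t\in[\lambda^{-1}\ln\omega,\,T]$,*

$$
|\theta(t)-\theta^*|\le2|a|+C/\omega,\qquad
|y(t)-y^*|\le4|H||a|^2+C/\omega^2. \tag{11}
$$

*For the same times, if the dither is centered,*

$$
\mathbb E\{\|z_t\|^2\mathbf 1_\Omega\}^{1/2}\le C/\omega. \tag{12}
$$

*For arbitrary $\beta$, (12) holds with $C/\sqrt\omega$ on the right.*

*Proof:* ***Step 1: The mean dynamics have no delay.*** For $v\in\mathbb R^n$,

$$
Q(\theta^*+v+S)=y^*+\tfrac12v^\top Hv+S^\top Hv+\tfrac12S^\top HS.
$$

Under the uniform measure on $\mathbb T^n$, the variables $\sin\phi_i$ are independent and symmetric, with second moment $1/2$ and fourth moment $3/8$. Hence $\langle MS^\top\rangle=I$, $\langle N\rangle=0$, and $\langle N\,S^\top HS\rangle=2H$. Since $M$ is odd and $N$ is even, it follows that

$$
\big\langle[M+N(x-v)]\,Q(\theta^*+v+S)\big\rangle=Hv+H(x-v)=Hx. \tag{13}
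$$

Now $\dot x=U$ gives $p=x-x^D$. Taking $v=x^D$ in (13), we can write the closed loop exactly as

$$
\dot z=Az+\sum_{|\alpha|\le3}g_\alpha(\eta^D)X^\alpha,\qquad
A=\begin{bmatrix}0&I\\ cKH&-cI\end{bmatrix}. \tag{14}
$$

Here the $X^\alpha$ are the monomials in the entries of $X=(x,x^D)$, and the $g_\alpha$ are fixed vector-valued trigonometric polynomials with $\langle g_\alpha\rangle=0$. The coefficient of the constant monomial is $g_0=(0,\,cKMQ(\theta^*+S))$. By the method of steps, (14) has a unique solution, which continues as long as it stays bounded.

The matrix $-KH$ is similar to $-K^{1/2}HK^{1/2}>0$, so its eigenvalues $\mu$ are positive. The eigenvalues of $A$ solve $s^2+cs+c\mu=0$. Thus $A$ is Hurwitz for every $c>0$, and $|e^{At}|\le Ce^{-2\lambda t}$ for some $\lambda=\lambda(c,K,H)>0$.

Let $\bar z$ have the same initial state as $z$ and solve $\dot{\bar z}=A\bar z$ for $t\ge0$. We have $|z(0)|\le C\|z_0\|$, and (7) looks back at most $D_n$ time units. Therefore, for some $C_0\ge1$,

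$$
\|\bar z_t\|\le C_0e^{-2\lambda t}\|z_0\|. \tag{15}
$$

***Step 2: The loop contracts while the integrals of the dither are small.*** Fix $L\ge1$ with $C_0e^{-\lambda L}\le1/2$. For $j=0,1,\dots$, define

$$
\rho_j=\max_\alpha\max_{0\le h\le L}\Big|\int_{jL}^{jL+h}g_\alpha(\eta^D(s))\,ds\Big|, \tag{16}
$$

and let $\sigma_j\le\rho_j$ be the same quantity for $\alpha=0$ alone.

Consider $t\in[0,L]$. Variation of constants gives $z=\bar z+\mathcal R[z]$, where

$$
\mathcal R[z](t)=\sum_\alpha\int_0^te^{A(t-s)}g_\alpha(\eta^D(s))X(s)^\alpha\,ds
$$

and $\mathcal R[z]$ has zero initial state. Put

$$
[q]_t=\max_{[0,t]}|q|+\int_0^t|\dot q|\,ds,\qquad \|z\|_t^*=\max_{0\le s\le t}\|z_s\|.
$$

For scalar $q$, integration by parts gives

$$
\Big|\int_0^te^{A(t-s)}g_\alpha(\eta^D(s))\,q(s)\,ds\Big|\le C\rho_0[q]_t,
$$

with $\sigma_0$ in place of $\rho_0$ when $\alpha=0$. Since $\dot X=(U,U^D)$, the Cauchy–Schwarz inequality gives $[X]_t\le C\|z\|_t^*$, and likewise for differences. Since $[q_1q_2]_t\le[q_1]_t[q_2]_t$, monomials are Lipschitz on bounded sets in this norm. Hence there is a constant $C_1$ such that, as long as $\|z\|^*_t,\|z'\|^*_t\le3C_0r$,

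$$
\|\mathcal R[z]-\mathcal R[z']\|_t^*\le C_1\rho_0\|z-z'\|_t^*,\qquad
\|\mathcal R[0]\|_t^*\le C_1\sigma_0. \tag{17}
$$

This holds for any trajectories with $\dot x=U$, including $z'=0$.

Choose $\delta>0$ with $4C_0C_1\delta\le e^{-\lambda L}$ and $2C_1\delta\le(1-e^{-\lambda L})r$. If $\rho_0\le\delta$, then (15) and (17) give

$$
\|z_t\|\le C_0e^{-2\lambda t}\|z_0\|+C_1\delta\|z\|_t^*+C_1\sigma_0. \tag{18}
$$

Taking the maximum over time yields

$$
\|z\|_t^*\le2C_0\|z_0\|+2C_1\sigma_0<3C_0r. \tag{19}
$$

The level $3C_0r$ is therefore never reached, and the solution exists on $[0,L]$. Substituting (19) into (18) gives

$$
\|z_L\|\le e^{-\lambda L}\|z_0\|+2C_1\sigma_0\le r.
$$

The same computation for the difference of two solutions has no $\sigma_0$ term. It gives $\|z-z'\|_L^*\le2C_0\|z_0-z_0'\|$ and $\|z_L-z_L'\|\le e^{-\lambda L}\|z_0-z_0'\|$.

Since $\|z_L\|\le r$, we may repeat the argument on successive intervals. On the event

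$$
\Omega=\{\rho_j\le\delta\ \text{ for all } j\le T/L\},
$$

this proves (10) and

$$
\|z_t\|\le Ce^{-\lambda t}\|z_0\|+C\sum_{0\le j\le t/L}e^{-\lambda(t-jL)}\sigma_j,\qquad 0\le t\le T, \tag{20}
$$

with $C$ independent of $\delta$.

For $t\ge\lambda^{-1}\ln\omega$, (20) bounds both $|x(t)|$ and $|x^D(t)|$ by $C/\omega+C\delta$. We now fix $\delta$ so small that also $C\delta\le|a|$. Since $|S|\le|a|$, (11) follows from $\theta-\theta^*=x+S(\eta)$ and (3).

***Step 3: The integrals of the dither are small.*** Let $g$ be a component of some $g_\alpha$, and set

$$
f(w)=g(\beta+\omega\pi\sin w_1,\dots,\beta+\omega\pi\sin w_n),
$$

so that $g(\eta^D(t))=f(B_{\omega t})$. Since $\langle g\rangle=0$, the function $f$ is a finite combination, with bounded coefficients, of products $\prod_le^{\mathrm ik_l\omega\pi\sin w_l}$ with $k\ne0$. In each product, integrate by parts in one variable with $k_l\ne0$ and use (1). For every smooth $u$ on $\mathbb T^n$, this gives

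$$
|\langle fu\rangle|\le C\omega^{-1/2}\big\langle|u|+|\nabla u|\big\rangle. \tag{21}
$$

Apply (21) first to the constant $1$, and then to the zero-mean solution $u$ of $\frac12\Delta u=\langle f\rangle-f$. For this solution, $\langle fu\rangle=\frac12\langle|\nabla u|^2\rangle$, and $\langle u^2\rangle\le\langle|\nabla u|^2\rangle$ by Poincaré's inequality. We obtain

$$
|\langle f\rangle|\le C\omega^{-1/2},\qquad \langle|\nabla u|^2\rangle\le C/\omega. \tag{22}
$$

Also $|u|+|\nabla u|\le C$, by Section II. For $0\le h\le L$, Itô's formula for $u(B)$ therefore gives

$$
\Big|\int_{jL}^{jL+h}\big(g(\eta^D(s))-\langle f\rangle\big)ds\Big|\le\frac C\omega+|Y_h|,\qquad
Y_h=\frac1\omega\int_{\omega jL}^{\omega(jL+h)}\nabla u(B_\tau)\cdot dB_\tau. \tag{23}
$$

The quadratic variation of $Y$ is $V=\omega^{-2}\int_{\omega jL}^{\omega(j+1)L}|\nabla u(B_\tau)|^2d\tau$. For $\tau\ge1$, the density of $B_\tau$ on $\mathbb T^n$ is at most $C$. Hence

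$$
V\le\frac C\omega,\qquad
\mathbb E\{V\}\le\frac C{\omega^2}\big(1+\omega L\langle|\nabla u|^2\rangle\big)\le\frac C{\omega^2}. \tag{24}
$$

By (2) and (22)–(24), there is $\gamma>0$ such that $\mathbb P\{\rho_j>\delta\}\le Ce^{-3\gamma\omega}$ for all $j$ and all large $\omega$. With $T=e^{\gamma\omega}$, a union bound gives $\mathbb P\{\Omega\}\ge1-e^{-\gamma\omega}$ for large $\omega$.

The same estimates give $\mathbb E\{\rho_j^2\}\le C/\omega$. Finally, $g_0$ is an odd polynomial in the variables $\sin\phi_i$. If the dither is centered, the corresponding functions $f$ are odd, so $\langle f\rangle=0$ and $\mathbb E\{\sigma_j^2\}\le C/\omega^2$. Minkowski's inequality in (20) now gives both versions of (12). ∎

*Remark 1:* Steps 1 and 2 alone give a deterministic result of the kind treated in [12]. Take $\eta_i=\omega\nu_it$, with $k\cdot\nu\ne0$ for all integer vectors $k$ such that $0<\sum_i|k_i|\le4$. Then $\rho_j\le C/\omega$ for every $j$, so (10)–(12) hold with $T=\infty$ and no exceptional event.

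*Remark 2:* The proof evaluates $Q$ only within distance $3C_0r+|a|$ of $\theta^*$. The map need only be quadratic on that ball.

## V. Counterexamples

We now show that the finite horizon, the event $\Omega$, and the centering in (12) cannot be removed. Nothing in this section is used in the proof of Theorem 1.

**Theorem 2.** *Consider (3)–(6) with any $c>0$, $\omega\ge1$, and $\beta$.*

*(i) Almost surely, every solution on $[0,\infty)$ satisfies $\limsup_{t\to\infty}|y(t)-y^*|\ge|y^*|$. If $y^*<0$, both $y$ and $\theta$ are unbounded.*

*(ii) Let $n=1$, $a>0$, $D_1>0$, and $y^*<0$. There are $\varepsilon,C>0$, independent of $\omega$, such that every solution with initial state independent of $B$ satisfies*

$$
\mathbb E\{\|z_{s+t}\|\}\ge\mathbb P\{\|z_s\|\le\varepsilon\}\exp\big(e^{t/C}-C\omega^3t\big),\qquad s\ge0,\ t\ge C. \tag{25}
$$

By (i), both events in (9) have probability zero when $y^*<0$, whatever the dimension, the delays, and the implied constants. In the example simulated in [15], where $y^*=5$, part (i) gives $\liminf_{t\to\infty}y(t)\le0$ almost surely.

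In (ii), either $\|z_s\|>\varepsilon$ almost surely for every $s$, or $\mathbb E\{\|z_t\|\}\to\infty$. In both cases (8) fails. Taking $z_0=0$, $s=0$, and $t=T$ in (25) shows that the indicator in (12) is needed.

*Proof:* (i) The phases (6) cover a full period. Hence there is $w^\circ\in\mathbb T^n$ such that $B_{\omega t}=w^\circ$ gives $\sin\eta_1^D=1/\sqrt2$ and $\sin\eta_i^D=0$ for $i\ge2$. At this point, $M_1=\sqrt2/a_1$ and the first row of $N$ vanishes.

Fix an integer $\ell\ge1$. On any time interval of length $\ell+1$, the process $B_{\omega t}$ spends the last $\ell$ units within $1/\ell$ of $w^\circ$ with a conditional probability bounded away from zero, whatever its past. Almost surely, for every $\ell$, it therefore stays that close on some interval $I_\ell\subset[\ell,\infty)$ of length $\ell$.

Suppose that $y$ is bounded. Since $H<0$, so are $x$ and $p=x-x^D$, and then so is $U$ by (5). Averaging the first component of the equation for $U$ over $I_\ell$ gives

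$$
\frac1\ell\int_{I_\ell}\frac{d}{dt}(U_1+cx_1)\,dt=\frac{\sqrt2\,cK_1}{a_1}\cdot\frac1\ell\int_{I_\ell}y\,dt+o(1),\qquad\ell\to\infty.
$$

The left side tends to zero, so the mean of $y$ over $I_\ell$ does too. This proves the first claim, which is trivial for unbounded $y$. If $y^*<0$, it contradicts $y\le y^*$, so $y$ and $\theta$ are unbounded.

(ii) Solutions are global, because (5) is affine in $z$ once $x^D$ is known. Let $\Gamma$ be an arc of length $b=1/(5\pi\omega)$, centered at a point where $\sin(\beta+\omega\pi\sin w)=-1/2$. While $B_{\omega t}\in\Gamma$, we have $\sin\eta^D\in[-0.6,-0.4]$, so $M\le-0.8/a$ and $-8/a^2\le N\le0$. If also $p\ge-a/20$, then $M+Np\le-0.4/a$. Since $-y\ge(1+\tilde\theta^2)/C$, we get

$$
\dot U+cU\ge\kappa(1+\tilde\theta^2), \tag{26}
$$

with $\kappa>0$ independent of $\omega$.

Choose $\varepsilon$ with $2\varepsilon(\sqrt{D_1}+D_1)<a/20$. The right side of (5) is bounded on bounded sets, uniformly in the dither. We can therefore fix $h\in(0,1]$ such that $\|z_s\|\le\varepsilon$ implies $\|z_{s+h}\|\le2\varepsilon$.

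For $t\ge1$, let $E$ be the event that $B_{\omega v}\in\Gamma$ for all $v\in[s+h,s+t]$. Given the past at time $s$, the point $B_{\omega(s+h)}$ lies in the middle half of $\Gamma$ with probability at least $b/C$. From there, $B$ stays in $\Gamma$ for a time $\omega t$ with probability at least $\frac12e^{-\pi^2\omega t/(2b^2)}$. This follows by stopping the martingale $e^{\pi^2\tau/(2b^2)}\cos(\pi B_\tau/b)$, with the origin at the center of $\Gamma$. Thus $E$ has conditional probability at least $e^{-C\omega^3t}$.

Suppose that $\|z_s\|\le\varepsilon$ and that $E$ occurs. From time $s+h$, (26) keeps $U\ge-2\varepsilon$, which in turn keeps $p>-a/20$. Hence (26) holds throughout $[s+h,s+t]$. After a bounded time, it gives $U\ge\kappa/(2c)$, so $x$ increases at least linearly. Once $x(v)\ge0$ in this regime, integrating (26) twice over $[v+D_1,v+D_1+1]$ yields

$$
x(v+D_1+1)\ge\kappa'x(v)^2
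$$

for a fixed $\kappa'>0$. After a bounded time we have $\kappa'x\ge2$, and from then on $\kappa'x$ is at least squared every $D_1+1$ time units. Therefore $\tilde\theta(s+t)\ge\exp(e^{t/C})$ for $t\ge C$, which proves (25). ∎

*Remark 3:* To see that (12) needs centering, take the setting of (ii) with $\beta=\omega\pi$ and $\omega\in\mathbb N+\frac13$. The stationary mean $m$ of $g_0(\eta^D)$ has second component

$$
cK\Big(\frac{2y^*}a+\frac{3Ha}4\Big)\sin(\omega\pi)J_0(\omega\pi).
$$

The Bessel asymptotic $J_0(s)=\sqrt{2/(\pi s)}\,(\cos(s-\pi/4)+o(1))$ shows that $|m|$ has exact order $\omega^{-1/2}$.

Take an interval $[jL,(j+1)L]\subset[\lambda^{-1}\ln\omega,T]$ and relabel it $[0,L]$. On $\Omega$, (17) and (19) give

$$
|\mathcal R[0](L)|\le C\big(\|z_0\|+\|z_L\|+\rho_0^2\big).
$$

By (23), (24), and integration by parts, $\mathcal R[0](L)$ differs from $A^{-1}(e^{AL}-I)m$ by $O(1/\omega)$ in root mean square. This matrix is invertible and $\mathbb E\{\rho_0^2\}\le C/\omega$. Hence (12) would force $|m|\le C/\omega$, a contradiction.

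## VI. Conclusion

We gave a direct stability proof for the stochastic extremum-seeking scheme of [15]. The predictor turns the mean dynamics into a damped oscillator without delay, and the remaining terms are controlled by finitely many integrals of the dither. This yields exponential stability and the accuracy orders claimed in [15], with high probability on an exponentially long horizon. No lower bound on the filter gain is needed, and the decay rate is independent of the delays.

The infinite-horizon claims fail because the Brownian phases eventually stay almost constant for arbitrarily long periods. Future work could determine the exact order of the escape time, and whether projecting the estimate onto a bounded set restores a mean-square bound for all time.
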